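\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Dt}{\widetilde{\mathcal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\hh}{\hat h}
\newcommand{\Ut}{\widetilde U}
\newcommand{\eps}{\varepsilon}
\newcommand{\RB}{\mathrm{RB}}

\title{On the Number of Bins Needed for Calibration under Malicious Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many distinct values a risk score needs in order to be calibrated within groups when an $\alpha$ fraction of the data is malicious. Blum, Okoroafor, Saha and Stangl showed that Calibration costs only $O(\alpha)$ in accuracy if the learner may change its bins. Their repair turns a score with $R$ bins on $k$ groups into one with $kR$ bins. We determine the optimal rate of excess squared loss for every cap $N$ on the number of bins. It is $\Theta(1)$ when $N<R+k-1$ and $\Theta(\alpha)$ when $N\ge R+2k-2$. In between it is $\Theta(\alpha^{j/(j+1)})$, where $j=\lfloor (N-k)/(R-1)\rfloor$. For two groups, zero, one and two extra bins therefore give $\Theta(1)$, $\Theta(\sqrt\alpha)$ and $\Theta(\alpha)$, the three regimes previously found across different fairness notions. With more groups, each of the rates $\alpha^{2/3},\alpha^{3/4},\dots$ occurs as well. The upper bounds have absolute constants and hold for all bounded proper losses at once. We also determine the rates for balanced groups, where the vulnerability persists, and show that deterministic predictors need all $kR$ bins.
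\end{abstract}

\section{Introduction}

Risk scores are often reported on a short scale that everyone shares, such as a list of credit grades or ten levels of recidivism risk. Calibration within groups asks that each level mean the same thing in every demographic group: among the members of a group who receive the value $v$, a fraction $v$ should be positive \cite{KMR17,Cho17,PRW17}. The constraint is enforced on the available data, and some of that data may be wrong.

Konstantinov and Lampert \cite{KL22} showed that a little malicious noise can do great damage to proper learners under fairness constraints. Blum, Okoroafor, Saha and Stangl \cite{BOSS24} allowed randomized post-processing and asked how much clean accuracy a learner must give up to be exactly fair on the corrupted distribution. For noise rate $\alpha$ they found three regimes. The loss is $\Theta(\alpha)$ for Demographic Parity, $\Theta(\sqrt\alpha)$ for Equal Opportunity, and $\Omega(1)$ for Equalized Odds and Predictive Parity.

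They place Calibration in the best regime, on the condition that the learner may choose new bins after the corruption \cite[Section 5.2]{BOSS24}. Their proof recalibrates every bin separately in every group. A ten-level scale for five groups thus becomes a fifty-level scale in which, typically, no two groups share a level. Their result on Predictive Parity suggests that some growth is unavoidable, because a calibrated score whose two bins are used by all groups satisfies that constraint. In this paper we find out how much growth is needed and what each additional bin buys.

\subsection{Our Contributions}

We use the following analogue, for scores, of the $(P,Q)$-randomized expansion of \cite{BOSS24}.

\begin{definition}[Re-binning]
An \emph{$N$-re-binning} of a predictor $h$ is a predictor that draws its output at random from a distribution depending only on the value of $h$ and the group, and that takes at most $N$ values over all groups together. We write $\RB_N(\Hc)$ for the set of $N$-re-binnings of members of $\Hc$.
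\end{definition}

Our question is the following.
\begin{center}
\emph{A score with $R$ bins is calibrated on each of $k$ groups. How much accuracy can\\ Malicious Noise take from a learner who must restore calibration using $N$ bins?}
\end{center}

We answer it for all $R$, $k$ and $N$.
\begin{enumerate}
\item With $R+2k-2$ bins the excess loss is at most $4\alpha$. The number of bins needed for the optimal rate is thus additive in $R$ and $k$.
\item With fewer than $R+k-1$ bins, arbitrarily little noise forces a constant excess loss.
\item Between these thresholds the optimal rate is a staircase. It starts at $\sqrt\alpha$, and every $R-1$ further bins move it one step along $\alpha^{1/2},\alpha^{2/3},\alpha^{3/4},\dots$. The lower bounds hold for all randomized predictors.
\item When every group has constant mass the rate is a second staircase, which we also determine. The lower bounds of \cite{BOSS24} all use a group whose mass vanishes with $\alpha$. Here equal group sizes do not remove the vulnerability.
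\item The saving over $kR$ bins depends on randomization and on binary labels. With $kR-1$ bins, deterministic predictors lose $\Omega(1)$, and randomized predictors for three labels lose $\Omega(\alpha^{1-1/k})$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Number of bins $N$ & $6$--$7$ & $8$--$9$ & $10$ & $11$ & $12$ & $13$--$17$ & $\ge18$\\
\midrule
Arbitrary group sizes & $1$ & $\alpha^{1/2}$ & $\alpha^{2/3}$ & $\alpha^{2/3}$ & $\alpha^{3/4}$ & $\alpha$ & $\alpha$\\
Balanced groups & $1$ & $\alpha^{1/2}$ & $\alpha^{2/3}$ & $\alpha^{3/4}$ & $\alpha^{4/5}$ & $\alpha$ & $\alpha$\\
Deterministic predictors & $1$ & $1$ & $1$ & $1$ & $1$ & $1$ & $\alpha$\\
\bottomrule
\end{tabular}
\caption{Optimal rates for $R=3$ and $k=6$. The upper bound in the last column is that of \cite{BOSS24}.}
\end{table}

\section{Related Work}

Malicious noise goes back to Valiant \cite{Val85} and Kearns and Li \cite{KL93}. Fair classification from adversarially corrupted data is studied in \cite{KL22,CMV21}. Agarwal, Deshpande, Rajaraman and Sundaram \cite{ADRS25} show that the accuracy of the randomized fair Bayes optimal classifier is robust to such noise under Demographic Parity, Equal Opportunity and Predictive Equality. These papers concern binary decisions.

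The closest work is \cite{BOSS24}. We take from it the model, the notion of robustness, and the idea of repairing calibration with new bins. Its lower bound for Equal Opportunity balances a group of mass $\sqrt\alpha$ against a shift of size $\sqrt\alpha$. Our lower bounds use this balance at several scales at once, and make the scales compete for bins.

B{\l}asiok, Gopalan, Hu and Nakkiran \cite{BGHN23} study the distance from a predictor to the set of exactly calibrated predictors. Derhake, Devic, Hansen, Liu and Sharan \cite{DDHLS25} show that the multi-group version of this distance is Lipschitz in the ground truth for disjoint groups, and can be discontinuous for overlapping groups. Neither paper caps the number of values of the calibrated predictor.

\subsection{Calibrated Post-Processing}

Canetti et al.\ \cite{CCD19} study the obstacles to turning calibrated scores into binary decisions with equal predictive values. Benger and Ligett \cite{BL26} find the optimal such decisions for finite-valued scores, which in our terms is the case $N=2$ on a fixed distribution without noise. Limits on the number of signals are also studied in information design \cite{AT24,LSZ24}, for a single population. We know of no earlier work that relates the number of bins to the noise rate.

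Our basic tools are classical. The calibrated post-processings of a calibrated score are its mean-preserving contractions \cite{Bla53,Str65}, a fact used for fairness by Lazar Reich and Vijaykumar \cite{LV21} and for approximate calibration by Feng and Tang \cite{FT25}. We describe contractions by convex potential functions, as in \cite{CW76,GK16}, and we handle all proper losses at once by decomposing them into elementary ones, as in \cite{Sch89,KPST23}. What is new in the upper bounds is a way to choose the potentials of different groups so that they share their corners.

\section{Preliminaries}

An example is a triple $(X,Y,Z)$ drawn from a distribution $\D$, with features $X$, label $Y\in\{0,1\}$ and group $Z\in[k]=\{1,\dots,k\}$. A \emph{predictor} $h$ maps $(X,Z)$, possibly at random, into a finite subset of $[0,1]$. The values it takes are its \emph{bins}. A value used by several groups counts once. As in \cite{BOSS24}, we work with distributions and set sample complexity aside.

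\subsection{Fairness Notion and Losses}

\begin{definition}[Calibration]
A predictor $h$ is \emph{calibrated} on a distribution $P$ if $\E_P[Y\mid h=v,\,Z=z]=v$ whenever the conditioning event has positive probability.
\end{definition}

A \emph{bounded proper loss} is a function $\ell:[0,1]\times\{0,1\}\to[0,1]$ such that, for every $p$, the choice $q=p$ minimizes $p\,\ell(q,1)+(1-p)\,\ell(q,0)$. Examples are the squared loss $(q-y)^2$ and the classification error of thresholding $q$ at $1/2$. We write $L^\ell_P(h)=\E_P[\ell(h,Y)]$, and $L_P(h)$ for the squared loss.

\subsection{Adversary Model}

The adversary replaces $\D$ by a distribution $\Dt$ within total variation distance $\alpha\in(0,1)$. Our upper bounds hold for every such $\Dt$. Our lower bounds need only the weaker adversary that inserts data, $\Dt=(1-\alpha)\D+\alpha Q$.

\subsection{Core Learning Problem}

The benchmark $h^*$ has at most $R$ bins and is calibrated on $\D$. For instance, it may be the best calibrated member of a class $\Hc$ of $R$-bin predictors. The learner must be calibrated on $\Dt$, and its accuracy is measured on $\D$. We assume throughout that $R,k\ge2$ and $N\ge k$. The last condition makes the problem feasible, since each group can be assigned its base rate.

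\begin{definition}[Optimal excess loss]\label{def:beta}
\[
\beta_{R,k,N}(\alpha)=\sup_{\D,\,h^*,\,\Dt}\ \inf_{\hh}\ \bigl(L_\D(\hh)-L_\D(h^*)\bigr),
\]
where $\hh$ ranges over all predictors with at most $N$ bins that are calibrated on $\Dt$.
\end{definition}

Lower bounds on $\beta$ apply even to a learner who knows $\D$. Our upper bounds are attained by re-binnings of $h^*$, and they carry over to a learner who knows neither $\D$ nor $\alpha$. Indeed $|L_\D-L_{\Dt}|\le\alpha$ for every predictor. Minimizing $L_{\Dt}$ over the members of $\RB_N(\Hc)$ that are calibrated on $\Dt$ therefore loses at most a further $2\alpha$.

\section{Main Results: Arbitrary Group Sizes}

We measure the budget by the \emph{surplus}
\[
s=N-(R+k-1).
\]

\begin{theorem}\label{thm:main}
Fix $R$, $k$ and $N$. As $\alpha\to0$,
\[
\beta_{R,k,N}(\alpha)=
\begin{cases}
\Theta(1) & \text{if } s<0,\\[2pt]
\Theta\bigl(\alpha^{j/(j+1)}\bigr)\ \text{ with } j=1+\bigl\lfloor \tfrac{s}{R-1}\bigr\rfloor & \text{if } 0\le s\le k-2,\\[2pt]
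\Theta(\alpha) & \text{if } s\ge k-1.
\end{cases}
\]
\end{theorem}

This follows from Theorems \ref{thm:linear}, \ref{thm:upper} and \ref{thm:lower} below. We first record how far the adversary can move the benchmark from calibration.

\begin{proposition}[Calibration after corruption]\label{prop:after}
Let $r_z$ be the mass of group $z$ under $\Dt$, and let
\[
\eta_z=\E_{\Dt}\Bigl[\,\bigl|\E_{\Dt}[Y\mid h^*,Z]-h^*\bigr|\ \Big|\ Z=z\Bigr].
\]
Then $\sum_z r_z\eta_z\le2\alpha$.
\end{proposition}

The proof is in Appendix \ref{app:pot}. Only the average is controlled, so a small group, or a small bin of a large group, can be miscalibrated by a constant.

\subsection{Two Private Bins per Group}

\begin{theorem}[Linear rate]\label{thm:linear}
For all $\D$, $h^*$ and $\Dt$ there is an $(R+2k-2)$-re-binning $\hh$ of $h^*$ that is calibrated on $\Dt$ and satisfies
\[
|L^\ell_\D(\hh)-L^\ell_\D(h^*)|\le4\alpha
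\]
for every bounded proper loss $\ell$.
\end{theorem}

Suppose the adversary lowers the positive rate of a middle bin in some group. The learner can restore it by sending a few random members of a higher bin into that bin. This fails at the ends of the scale. If the positive rate of a group's top bin drops from $0.9$ to $0.89$, then no mixture of its bins has rate $0.9$. We therefore give each group its own lowest and highest bin, and let the groups share the $R-2$ interior bins of $h^*$. The two private bins are placed far enough inward that there is enough mass to repair everything between them. The proof is in Appendix \ref{app:linear}.

\subsection{Sharing the End Bins}

With fewer bins, groups must share their end bins too.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $j\ge1$ be an integer and let $N\ge R+k-1+(R-1)(j-1)$. For all $\D$, $h^*$ and $\Dt$ there is an $N$-re-binning $\hh$ of $h^*$ that is calibrated on $\Dt$ and satisfies
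\[
|L^\ell_\D(\hh)-L^\ell_\D(h^*)|\le12\,\alpha^{j/(j+1)}
\]
for every bounded proper loss $\ell$.
\end{theorem}

The constant does not depend on $R$, $k$ or $j$. In particular, $R+k-1+(R-1)\lfloor\log_2(1/\alpha)\rfloor$ bins give excess loss at most $24\alpha$. This is fewer bins than Theorem \ref{thm:linear} uses when $k$ is large.

An end bin can be moved inward, at a price. On each side of each original bin we lay out $j$ candidate positions, whose offsets form a geometric sequence with ratio $\lambda$ starting at $\lambda^{-j}$. Each group rounds its two ends inward to candidates. Rounding multiplies the damage by $O(\lambda)$ and adds $O(\lambda^{-j})$. The total is $O(\lambda\alpha+\lambda^{-j})$, and we take $\lambda=\alpha^{-1/(j+1)}$.

Two further steps give the exact count. A group whose rounded ends no longer enclose its base rate receives that base rate as its only bin. Also, an interior bin is moved onto an adjacent candidate whenever that candidate is in use, so that one value serves as an end bin for one group and as a middle bin for the others. The proof is in Appendix \ref{app:upper}.

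\begin{theorem}[Lower Bound]\label{thm:lower}
The following hold for $\beta=\beta_{R,k,N}(\alpha)$.
\begin{enumerate}
\item[(a)] If $s<0$, then $\beta\ge1/(16kR^3)$ for every $\alpha$.
\item[(b)] If $0\le s\le k-2$ and $s<(R-1)j$ for an integer $j$, then $\beta=\Omega(\alpha^{j/(j+1)})$.
\item[(c)] For every $N$, $\beta\ge\alpha/8$ when $\alpha\le1/k$.
\end{enumerate}
\end{theorem}

For (b), one large uncorrupted group needs a bin near each of the $R$ original values. There are also $s+1$ small groups, each with two adjacent bins that the adversary pushes toward each other. A group of mass about $\alpha/\delta$ can be pushed by $\delta$, and groups on the same pair of bins are pushed by very different amounts. A group cannot use the bins of a group that was pushed less, because they lie outside its range. It cannot afford the bins of a group that was pushed more. Each remaining group consumes one bin of its own, and the total demand is $N+1$.

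The proof is in Appendix \ref{app:lower}. All clean base rates in these instances lie in $[1/4,3/4]$, so the assumption of \cite{BOSS24} that each group has a constant fraction of each label is satisfied.

\section{Main Results: Balanced Groups, Deterministic Predictors and Three Labels}

\subsection{Balanced Groups}

Fix $0<\rho\le1/k$. Let $\beta^\rho_{R,k,N}$ be as in Definition \ref{def:beta}, with the supremum restricted to distributions $\D$ under which every group has mass at least $\rho$.

\begin{theorem}\label{thm:bal}
Fix $R$, $k$, $N$ and $\rho$. As $\alpha\to0$, $\beta^\rho_{R,k,N}(\alpha)$ is $\Theta(1)$ if $s<0$ and $\Theta(\alpha)$ if $s\ge k-1$. For $0\le s\le k-2$ it is $\Theta(\alpha^{j/(j+1)})$, where $j$ is the least positive integer with $s\le(R-2)j$. If there is no such integer, that is, if $R=2$ and $s\ge1$, it is $\Theta(\alpha)$.
\end{theorem}

Thinly populated end bins of a large group can play the part of a small group. The only difference is that a large group with two thin ends needs a heavy bin between them. This leaves $R-2$ places for the construction in place of $R-1$. The proof is in Appendix \ref{app:bal}.

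\subsection{Deterministic Predictors}

\begin{proposition}\label{prop:det}
For every $\alpha$ there is an instance with equal group sizes and deterministic $h^*$ on which every deterministic predictor that is calibrated on $\Dt$ and has fewer than $kR$ bins has excess squared loss at least $1/(8kR^3)$.
\end{proposition}

The repair in \cite{BOSS24} is deterministic, so its $kR$ bins are optimal among repairs of that kind. The proof, in Appendix \ref{app:other}, perturbs the groups so that no set of points in one group has the same positive rate as a set of points in another.

\subsection{Three Labels}

With three labels, a predictor outputs a probability vector. Calibration means $\E[e_Y\mid h,Z]=h$, where $e_y$ is a standard basis vector, and the squared loss is $\frac12\|h-e_Y\|^2\in[0,1]$. Recalibrating each bin in each group does not increase $L_{\Dt}$, so $kR$ bins still give excess loss at most $2\alpha$. Now none of them can be spared.

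\begin{proposition}\label{prop:three}
With three labels and $N<kR$, the optimal excess squared loss of randomized predictors is $\Omega(\alpha^{1-1/k})$.
\end{proposition}

An interval has two extreme points, whereas in the plane all $R$ bins can be extreme. The proof is in Appendix \ref{app:other}.

\section{Discussion}

The robustness of Calibration to Malicious Noise is governed by the length of the scale. For ten levels and five groups, thirteen bins leave a constant worst-case loss, fourteen give $\Theta(\sqrt\alpha)$, and eighteen give the optimal $\Theta(\alpha)$. The eighteen-bin scale keeps the eight interior levels common to all groups. The rates $\alpha^{2/3},\alpha^{3/4},\dots$ also show that the three regimes of \cite{BOSS24} are not the only ones that arise for standard fairness notions.

Our results concern exact calibration, as in \cite{BOSS24}. The lower bounds are for squared loss, and we have not optimized their dependence on $R$ and $k$. A learner who cares about a single decision threshold may need fewer bins. The full trade-off for three or more labels remains open, and so does the case of overlapping groups.

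\appendix

\section{Potentials}\label{app:pot}

\begin{proof}[Proof of Proposition \ref{prop:after}]
Let $\xi(h^*,Z)\in\{-1,1\}$ be the sign of $\E_{\Dt}[Y\mid h^*,Z]-h^*$, chosen arbitrarily where this is zero or undefined. Put $\phi=\xi(h^*,Z)(Y-h^*)\in[-1,1]$. Then $\E_{\Dt}\phi=\sum_zr_z\eta_z$, and $\E_\D\phi=0$ because $h^*$ is calibrated on $\D$. The two expectations differ by at most $2\alpha$.
\end{proof}

The following notation is used in all the upper bounds. Let $V=\{v_1<\dots<v_R\}\subset[0,1]$ contain the bins of $h^*$. A group with $r_z=0$ imposes no constraint and can be sent to any bin already in use, so we ignore such groups. Fix a group $z$. Taking expectations under $\Dt$ conditioned on $Z=z$, put
\[
S=h^*,\qquad M=\E[Y\mid S],\qquad \mu=\E M,\qquad \eta=\E|M-S|,
\]
\[
U(t)=\E|t-S|,\qquad \Ut(t)=\E|t-M|\qquad(t\in\mathbb R).
\]
We add the subscript $z$ when several groups are in play. The \emph{potentials} $U$ and $\Ut$ are convex and $1$-Lipschitz, and $U$ is affine between consecutive points of $V$. The triangle inequality and Jensen's inequality give
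\begin{equation}\label{eq:basic}
|U(t)-\Ut(t)|\le\eta,\qquad|\E S-\mu|\le\eta,\qquad\Ut(t)\ge|t-\mu|.
\end{equation}

Call $W:\mathbb R\to\mathbb R$ \emph{admissible} for the group if it is convex and piecewise linear, with finitely many \emph{knots} (points where the slope changes), and
\[
|t-\mu|\le W(t)\le\Ut(t)\qquad\text{for all }t.
\]

We use one classical theorem \cite{Bla53,Str65}: if $T$ and $M$ are finitely supported real random variables with the same mean, and $\E|t-T|\le\E|t-M|$ for all $t$, then they can be coupled so that $\E[M\mid T]=T$.

\begin{lemma}\label{lem:real}
Let $W_z$ be admissible for group $z$, for each $z$. There is a re-binning $\hh$ of $h^*$, calibrated on $\Dt$, whose bins are the knots of the functions $W_z$, and such that for every bounded proper loss
\[
|L^\ell_\D(\hh)-L^\ell_\D(h^*)|\le2\alpha+\sum_zr_z\|W_z-U_z\|_\infty .
\]
\end{lemma}

\begin{proof}
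Fix a group. Outside $[0,1]$ we have $\Ut(t)=|t-\mu|$, hence $W(t)=|t-\mu|$. So $W''/2$ is a probability distribution on the knots of $W$, and these lie in $[0,1]$. Let $T$ have this distribution. The function $\E|t-T|-W(t)$ is affine. It equals $\mu-\E T$ for $t>1$ and $\E T-\mu$ for $t<0$, so it vanishes and $\E T=\mu$. Couple $T$ with $M$ so that $\E[M\mid T]=T$. The predictor $\hh$ computes $M$ from $(h^*,z)$ and draws $T$ from its conditional law given $M$. Then $\E[Y\mid T]=\E[M\mid T]=T$, so $\hh$ is calibrated on $\Dt$.

Let $H(p)=p\,\ell(p,1)+(1-p)\,\ell(p,0)\in[0,1]$. By properness $H$ is a minimum of affine functions with slopes in $[-1,1]$, so it is concave and $1$-Lipschitz. Let $\tau$ be the signed measure that consists of $H''/2$ on $(0,1)$ and an atom of weight $(H'(0^+)+H'(1^-))/2$ at $0$. Comparing derivatives gives
\[
H(p)=\text{const}+\int|t-p|\,\tau(dt)\qquad(p\in[0,1]).
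\]
The total variation of $\tau$ is $\max(|H'(0^+)|,|H'(1^-)|)\le1$. Hence $|\E H(T)-\E H(S)|\le\|W-U\|_\infty$ in each group.

By calibration, $L^\ell_{\Dt}(\hh)=\E_{\Dt}H(\hh)$ and $L^\ell_\D(h^*)=\E_\D H(h^*)$. Therefore
\[
|L^\ell_\D(\hh)-L^\ell_\D(h^*)|\le|L^\ell_\D(\hh)-L^\ell_{\Dt}(\hh)|+|\E_{\Dt}H(\hh)-\E_{\Dt}H(h^*)|+|\E_{\Dt}H(h^*)-\E_\D H(h^*)|.
\]
The first and last terms are each at most $\alpha$. The middle term is at most $\sum_zr_z\|W_z-U_z\|_\infty$.
\end{proof}

\section{Upper Bound Proofs}

\subsection{Two Private Bins per Group}\label{app:linear}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
In each group take $W(t)=\max\{U(t)-\eta,\ |t-\mu|\}$. By \eqref{eq:basic}, $W$ is admissible and $\|W-U\|_\infty\le\eta$.

Since $U$ is $1$-Lipschitz, $U(t)-|t-\mu|$ is nondecreasing for $t\le\mu$ and nonincreasing for $t\ge\mu$. So the set $I=\{t:U(t)-\eta>|t-\mu|\}$ is either empty or an open interval containing $\mu$. For $t\notin(v_1,v_R)$ we have $U(t)=|t-\E S|\le|t-\mu|+\eta$, so $I\subset(v_1,v_R)$.

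If $I$ is empty, the only knot of $W$ is $\mu$. Otherwise each knot is an endpoint of $I$ or a point of $V\cap I\subset\{v_2,\dots,v_{R-1}\}$. Over all groups there are at most $R-2+2k$ knots. Lemma \ref{lem:real} and Proposition \ref{prop:after} bound the change in loss by $2\alpha+2\alpha$.
\end{proof}

\subsection{Sharing the End Bins}\label{app:upper}

\begin{lemma}\label{lem:slots}
Let $\lambda>1$, let $j\ge1$ be an integer, and put $\eps=\lambda^{-j}$. There are admissible functions $W_z$, with at most $R+k-1+(R-1)(j-1)$ distinct knots in total, such that
\[
\|W_z-U_z\|_\infty\le(2\lambda+1)\eta_z+4\eps\qquad\text{for every }z.
\]
\end{lemma}

\begin{proof}
Put $\eps_m=\lambda^{m-1}\eps$, so that $\eps_1=\eps$ and $\eps_{j+1}=1$. For $i\in[R]$ and $m\in[j]$, call $v_i+\eps_m$ a \emph{lower slot} and $v_i-\eps_m$ an \emph{upper slot}, of \emph{index} $i$ and \emph{level} $m$. We treat slots as labelled objects. If several have the same value, ties are broken arbitrarily.

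\medskip\noindent\textbf{Step 1: choosing the ends.}
Fix a group and define
\[
F(t)=\E(t-S)_+,\qquad G(t)=\E(S-t)_+,\qquad B=\lambda\eta+2\eps .
\]
Both functions are $1$-Lipschitz, $F$ is nondecreasing, and $G$ is nonincreasing. We have
\begin{equation}\label{eq:FG}
U(t)-(\mu-t)=2F(t)+(\E S-\mu),\qquad U(t)-(t-\mu)=2G(t)-(\E S-\mu).
\end{equation}
Let $a$ be the largest lower slot with $F(a)\le B$, and let $b$ be the smallest upper slot with $G(b)\le B$. They exist because $F(v_1+\eps)\le\eps$ and $G(v_R-\eps)\le\eps$. Call the group \emph{active} if $a<\mu<b$, and \emph{flat} otherwise.

For a flat group take $W(t)=|t-\mu|$, which is admissible and has one knot. Here $F(\mu)\le B$ or $G(\mu)\le B$, so $U(\mu)\le2B+\eta$ by \eqref{eq:FG}. Since $U$ is $1$-Lipschitz, $W\ge U-2B-\eta$. Also $W\le\Ut\le U+\eta$. As $2B+\eta=(2\lambda+1)\eta+4\eps$, the required bound holds.

We say that an active group \emph{selects} the slots $a$ and $b$. Lower slots exceed $v_1$ and upper slots are below $v_R$, so
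\[
v_1<a<b<v_R .
\]
In particular $a$ has index at most $R-1$, and $b$ has index at least $2$.

\medskip\noindent\textbf{Step 2: the ends are far enough inward.}
We claim that every active group satisfies
\begin{equation}\label{eq:ends}
F(a)\ge\eta,\qquad G(b)\ge\eta,
\end{equation}
\begin{equation}\label{eq:mid}
\min\{F(v),G(v)\}\ge\eta+\eps\qquad\text{for all }v\in V\cap(a,b).
\end{equation}
By symmetry it suffices to treat $F$. For \eqref{eq:mid}, the lower slot $v+\eps$ is larger than $a$. Hence $F(v)\ge F(v+\eps)-\eps>B-\eps\ge\eta+\eps$.

For \eqref{eq:ends}, suppose that $F(a)<\eta$. We find a larger lower slot at which $F\le B$, contradicting the choice of $a$. Take $i$ with $v_i\le a<v_{i+1}$. If $a<v_i+\eps$, the slot $v_i+\eps$ works, because $F(v_i+\eps)\le F(a)+\eps\le B$.

Otherwise $\eps_m\le a-v_i<\eps_{m+1}$ for some $m\in[j]$. Let $t=\min\{v_i+\eps_{m+1},v_{i+1}\}$. Then $t>a$ and $t-v_i\le\lambda(a-v_i)$. On $[v_i,v_{i+1}]$ the function $F$ is affine, nonnegative and nondecreasing, so $F(t)\le\lambda F(a)\le\lambda\eta$. If $t=v_{i+1}$, the slot $v_{i+1}+\eps$ works. If $t<v_{i+1}$, then $\eps_{m+1}<1$, so $m+1\le j$ and $t$ is itself a lower slot that works.

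\medskip\noindent\textbf{Step 3: moving the interior bins.}
Call the slots $v_i\pm\eps_1$ with $2\le i\le R-1$ \emph{inner}. For each such $i$, let $\sigma(v_i)$ be an inner slot of index $i$ that some group has selected, if there is one. Otherwise let $\sigma(v_i)=v_i$. The map $\sigma$ is common to all groups, and $|\sigma(v)-v|\le\eps$.

Fix an active group. By \eqref{eq:FG} and \eqref{eq:mid}, each $v\in V\cap(a,b)$ satisfies $U(v)-|v-\mu|\ge\eta+2\eps$. Hence
\begin{equation}\label{eq:above}
y_v:=U(v)-\eta-\eps\ \ge\ |\sigma(v)-\mu| .
\end{equation}
Define $W(t)=|t-\mu|$ for $t\notin[a,b]$. On $[a,b]$, let $W$ be the lower convex hull of the points
\[
(a,\mu-a),\qquad(b,b-\mu),\qquad(\sigma(v),y_v)\ \text{ for }v\in V\cap(a,b)\text{ with }\sigma(v)\in(a,b).
\]
By \eqref{eq:above}, these points lie on or above the graph of the convex function $|t-\mu|$. So $W(t)\ge|t-\mu|$ on $[a,b]$, with equality at $a$ and $b$. It follows that the slopes of the hull lie in $[-1,1]$, and that $W$ is convex and $1$-Lipschitz on $\mathbb R$. Its knots are among $a$, $b$ and $\sigma(v_2),\dots,\sigma(v_{R-1})$. Moreover
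\begin{equation}\label{eq:sig}
W(\sigma(v))\le y_v\qquad\text{for all }v\in V\cap(a,b).
\end{equation}
This holds by construction if $\sigma(v)\in(a,b)$, and by \eqref{eq:above} otherwise.

\medskip\noindent\textbf{Step 4: $W$ is admissible and close to $U$.}
Outside $[a,b]$ we have $W\le\Ut$ by \eqref{eq:basic}. At $a$ and $b$ we have $W\le U-\eta$ by \eqref{eq:FG} and \eqref{eq:ends}. At $v\in V\cap(a,b)$, inequality \eqref{eq:sig} gives
\[
W(v)\le W(\sigma(v))+\eps\le U(v)-\eta .
\]
Between consecutive points of $\{a,b\}\cup(V\cap(a,b))$, the function $U$ is affine and $W$ is convex. So $W\le U-\eta\le\Ut$ on all of $[a,b]$. Thus $W$ is admissible, and in particular $W\le U+\eta$.

In the other direction, consider the convex function $U-2B-\eta$. For $t\le a$ we have $F(t)\le B$, and for $t\ge b$ we have $G(t)\le B$. By \eqref{eq:FG}, the function is therefore at most $|t-\mu|$ outside $(a,b)$. At $\sigma(v)$ it is at most $U(v)+\eps-4\eps-\eta\le y_v$. So it lies below all the points that define the hull, and hence below $W$ everywhere. This gives $\|W-U\|_\infty\le2B+\eta$, as required.

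\medskip\noindent\textbf{Step 5: counting knots.}
By Step 1, at most $2(R-1)j$ slots can be selected. Of these, $2(R-2)$ are inner. The remaining ones number $2q$, where $q=(R-1)(j-1)+1$.

Let $k'$ be the number of active groups. Let $d$ be the number of indices for which both inner slots are selected, and let $o$ be the number of selected slots that are not inner. Each active group selects two slots, so $2d+o\le2k'$. Adding $o\le2q$ and halving gives $d+o\le k'+q$.

Every knot is the base rate of a flat group, one of the $R-2$ values $\sigma(v_i)$, the second selected inner slot of an index, or a selected slot that is not inner. The number of knots is therefore at most
\[
(k-k')+(R-2)+d+o\ \le\ k+R-2+q\ =\ R+k-1+(R-1)(j-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:slots} with $\lambda=\alpha^{-1/(j+1)}$, so that $\eps=\lambda\alpha=\alpha^{j/(j+1)}$. By Lemma \ref{lem:real} and Proposition \ref{prop:after}, the change in loss is at most
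\[
2\alpha+(2\lambda+1)\,2\alpha+4\eps=4\alpha+8\eps\le12\eps.\qedhere
\]
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

Every instance below has finitely many points. Each point $x$ belongs to one group and has clean mass $\omega_x>0$. The benchmark $h^*(x)$ is the clean mean of the label at $x$, so for every predictor $\hh$,
\begin{equation}\label{eq:bayes}
L_\D(\hh)-L_\D(h^*)=\E_\D(\hh-h^*)^2\ge0 .
\end{equation}
The adversary chooses a measure $A$ of total mass $|A|\le\alpha$ on the labelled points and sets $\Dt=(\D+A)/(1+|A|)$. This has the form $(1-\alpha)\D+\alpha Q$, and it gives $x$ mass at least $\omega_x/2$.

Let $M(x)$ be the corrupted mean of the label at $x$, and put $\Delta=\E_{\Dt}(\hh-M)^2$. Then
\[
(1-\alpha)L_\D(\hh)+\alpha\ \ge\ L_{\Dt}(\hh)\ =\ L_{\Dt}(M)+\Delta\ \ge\ (1-\alpha)L_\D(h^*)+\Delta .
\]
Together with \eqref{eq:bayes}, this gives
\begin{equation}\label{eq:transfer}
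L_\D(\hh)-L_\D(h^*)\ge\Delta-\alpha .
\end{equation}

The next lemma shows that a calibrated predictor pays linearly for missing a value, even under squared loss. We state it with Euclidean norms because we also use it for vector-valued predictors, where $\Delta=\E_{\Dt}\|\hh-M\|^2$.

\begin{lemma}\label{lem:window}
Let $\hh$ be calibrated on $\Dt$. Every bin that $\hh$ uses in group $z$ lies in the convex hull of the corrupted means of that group. If these means are at pairwise distance at least $g$, then for every point $x$ of the group, $\hh$ uses a bin $t$ in the group with
\[
\|t-M(x)\|\le\frac{4\Delta}{g\,\omega_x}.
\]
\end{lemma}

\begin{proof}
Condition on $\hh=t$ and $Z=z$. Calibration says that $\E M=t$, which proves the first claim. Let $p=M(x)$, let $\pi$ be the conditional probability of $x$, and let $\Delta_t=\E\|M-t\|^2$. Clearly $\Delta_t\ge\pi\|t-p\|^2$. Since $\|M-p\|$ is either $0$ or at least $g$, we also have
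\[
\Delta_t=\E\|M-p\|^2-\|t-p\|^2\ \ge\ g\,\E\|M-p\|-\|t-p\|^2\ \ge\ g\|t-p\|-\|t-p\|^2 .
\]
Adding $\pi$ times this inequality to the previous one gives $2\Delta_t\ge\pi g\|t-p\|$. Multiply by the probability of $\{\hh=t,Z=z\}$ and sum over the bins $t$ used in the group. The result is $2\Delta\ge(\omega_x/2)\,g\min_t\|t-p\|$.
\end{proof}

\subsection{The Hard Instances}

Let $\gamma=1/(2(R-1))$ and $v_i=1/4+(i-1)\gamma$, so that $v_1=1/4$ and $v_R=3/4$. Given $j\ge1$, put $\lambda=\alpha^{-1/(j+1)}$ and $\eps_m=\lambda^m\alpha$. Thus $\eps_1=\alpha^{j/(j+1)}$, $\eps_j=1/\lambda$ and $\eps_{j+1}=1$. We use three kinds of points.
\begin{itemize}
\item An \emph{anchor} at $v_i$ has clean and corrupted mean $v_i$, and mass at least $1/(2kR)$.
\item A \emph{needle} of type $(i,\pm,m)$, with $m\in[j]$, has clean mean $v_i$, corrupted mean $v_i\pm\eps_m$, and mass $\alpha/(32k\eps_m)\le1/(32k)$. We require $i<R$ for the sign $+$ and $i>1$ for the sign $-$.
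\item A \emph{blocker} is the only point of its group. It has clean mean $v_1$ and corrupted mean in $[v_1-\alpha/16,\,v_1)$. Different blockers have different corrupted means.
\end{itemize}
Call an instance made of such points \emph{standard} if, in each group, the clean means are distinct, any needle with sign $+$ has the smallest of them, and any needle with sign $-$ has the largest. Its \emph{demand} is the number of distinct anchor positions, plus the number of distinct needle types, plus the number of blockers.

Whenever needles are present we take $\alpha$ small enough that $\lambda\ge8/\gamma$. Then all shifts are at most $1/8$, and the adversary can realize every standard instance, as follows. To raise a mean $v$ by $\delta$, it adds positives of mass $\omega_x\delta/(1-v-\delta)$. To lower it by $\delta$, it adds negatives of mass $\omega_x\delta/(v-\delta)$. Both amounts are at most $8\omega_x\delta$. There are at most $2k$ needles, so $|A|\le8(\alpha/16+\alpha/16)=\alpha$.

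\begin{lemma}\label{lem:demand}
Let $\lambda\ge8/\gamma$ and $c=\gamma^2/(2048kR)$. On a standard instance, every predictor that is calibrated on $\Dt$ and has fewer bins than the demand has excess squared loss at least $c\,\alpha^{j/(j+1)}-\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:transfer}, it suffices to show that $\Delta\le c\eps_1$ forces at least as many bins as the demand. The corrupted means within a group are at least $\gamma-2/\lambda\ge\gamma/2$ apart. By Lemma \ref{lem:window}, the group of each point $x$ uses a bin within $8c\eps_1/(\gamma\omega_x)$ of $M(x)$.

For an anchor at $v_i$ this distance is at most $16kRc\eps_1/\gamma<\eps_1$. So its group uses a bin in the window
\[
(v_i-\eps_1,\ v_i+\eps_1).
\]
For a needle of type $(i,+,m)$ the distance is at most $256kc\,\eps_{m+1}/\gamma\le\gamma\eps_{m+1}/8$. The needle has the smallest corrupted mean in its group, so the bin is at least $v_i+\eps_m$. Since $\eps_m\le\gamma\eps_{m+1}/8$, the bin lies in the window
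\[
[\,v_i+\eps_m,\ v_i+\gamma\eps_{m+1}/4\,].
\]
A needle of type $(i,-,m)$ gives a bin in the reflection of this window about $v_i$.

The windows of one index $i$ are pairwise disjoint, because $\gamma\eps_{m+1}/4<\eps_{m+1}$. They lie within $\gamma/4$ of $v_i$, so windows of different indices are disjoint too. All the bins found so far are at least $v_1$, because they are used by groups whose corrupted means are at least $v_1$. Finally, each blocker must be assigned its own corrupted mean. These values are distinct and smaller than $v_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Give each group mass $1/k$. One group consists of $R$ anchors of equal mass, and the other $k-1$ groups are blockers. The blockers use $k-1$ bins below $v_1$, which the first group cannot use. So the first group uses at most $N-k+1\le R-1$ bins, and some anchor is at distance at least $\gamma/2$ from all of them. By \eqref{eq:bayes}, the excess loss is at least $\gamma^2/(4kR)\ge1/(16kR^3)$.

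(b) Choose $s+1$ distinct pairs $(i,m)\in[R-1]\times[j]$. For each pair, form a group with two needles, of types $(i,+,m)$ and $(i+1,-,m)$. Add one group with anchors at $v_1,\dots,v_R$, and $k-s-2$ blockers. The needles have total mass at most $1/16$. Divide the remaining mass equally among the anchors and blockers, of which there are at most $kR$. This instance is standard, and its demand is
\[
R+2(s+1)+(k-s-2)=N+1 .
\]
Lemma \ref{lem:demand} gives the bound, since $\alpha=o(\alpha^{j/(j+1)})$.

(c) Give each group mass $1/k$. One point has mass $\alpha/2$ and clean mean $3/4$, and all other points have clean mean $1/4$. The adversary adds negatives of mass $\alpha$ at the first point. Every corrupted mean is then $1/4$, so the only calibrated predictor is the constant $1/4$. By \eqref{eq:bayes}, its excess loss is $\alpha/8$.
\end{proof}

\section{Balanced Groups}\label{app:bal}

\begin{lemma}\label{lem:balcount}
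In Lemma \ref{lem:slots}, suppose that $\lambda\ge8$ and that $\eta_z<\eps/4$ for all $z$. Then the functions constructed there have at most $R+k+(R-2)(j-1)$ distinct knots in total.
\end{lemma}

\begin{proof}
The hypotheses give $B=\lambda\eta+2\eps<\lambda\eps/2$ in every group. Call the slots $v_{R-1}+\eps_m$ and $v_2-\eps_m$ with $m\ge2$ \emph{edge slots}. Suppose that a group selects the edge slot $a=v_{R-1}+\eps_m$. Since $b>a$, its upper slot is $b=v_R-\eps_{m'}$ for some $m'$. If $m'\ge2$, then
\[
2B\ \ge\ F(a)+G(b)\ \ge\ \eps_2\Pr[S\le v_{R-1}]+\eps_2\Pr[S=v_R]\ =\ \lambda\eps,
\]
a contradiction. So $b=v_R-\eps$. Symmetrically, a group that selects an upper edge slot has $a=v_1+\eps$.

First count the $R$ values $v_1+\eps$, $v_R-\eps$ and $\sigma(v_2),\dots,\sigma(v_{R-1})$. Each flat group, and each group that selects an edge slot, contributes at most one more knot. Let $k''$ be the number of remaining groups. Only these groups select inner slots, or slots of level at least $2$ that are not edge slots. Let $o'$ be the number of selected slots of the latter kind, and let $d$ be as in Step 5. Then $2d+o'\le2k''$ and $o'\le2(R-2)(j-1)$. So the remaining groups contribute at most $d+o'\le k''+(R-2)(j-1)$ more knots.
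\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bal}]
The instances in parts (a) and (c) of Theorem \ref{thm:lower} have equal group sizes. With Theorem \ref{thm:linear}, they settle the cases $s<0$ and $s\ge k-1$, and they give the bound $\Omega(\alpha)$ in all cases. From now on let $0\le s\le k-2$.

\emph{Upper bounds.} For $\alpha\le\rho/2$ we have $r_z\ge\rho/2$, so $\eta_z\le4\alpha/\rho$ by Proposition \ref{prop:after}. If $j=1$, use Theorem \ref{thm:upper}. If $j\ge2$, then $s>(R-2)(j-1)$ by minimality, so $N\ge R+k+(R-2)(j-1)$. Take $\lambda=\alpha^{-1/(j+1)}$, so that $\eps=\lambda\alpha$. Once $\lambda>16/\rho$, Lemma \ref{lem:balcount} applies, and the loss is bounded as in the proof of Theorem \ref{thm:upper}.

Now let $R=2$ and $s\ge1$. The count in Lemma \ref{lem:balcount} is then $k+2\le N$, whatever the number of levels. For $\alpha<\rho/128$, take $\lambda=8$ and choose the number of levels so that $16\alpha/\rho<\eps\le128\alpha/\rho$. By Lemmas \ref{lem:real} and \ref{lem:slots}, the excess loss is at most $36\alpha+4\eps=O(\alpha/\rho)$.

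\emph{Lower bounds.} Let $s\le(R-2)j$. By Lemma \ref{lem:demand}, it suffices to build a standard instance with equal group sizes and demand $N+1$. For $2\le i\le R-1$ and $m\in[j]$, let $\Gamma_{i,m}$ be a group with an anchor at $v_i$ and needles of types $(i-1,+,m)$ and $(i+1,-,m)$. No two of these $(R-2)j$ groups share a needle type.
\begin{itemize}
\item If $s<(R-2)j$, take $s+1$ of the groups $\Gamma_{i,m}$, and one group with anchors at $v_1,\dots,v_R$.
\item If $s=(R-2)j$, take all $s$ groups $\Gamma_{i,m}$. Add a group with an anchor at $v_1$ and a needle of type $(2,-,1)$, and a group with an anchor at $v_R$ and a needle of type $(R-1,+,1)$. These two types occur in no $\Gamma_{i,m}$.
\end{itemize}
In both cases we have $s+2$ groups, $R$ anchor positions and $2(s+1)$ needle types. Adding $k-s-2$ blockers makes the demand $N+1$. Give every group mass $1/k$. In a group with anchors, divide the mass not taken by needles equally among the anchors. Each anchor then has mass at least $1/(2kR)$, as required.
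\end{proof}

\section{Deterministic Predictors and Three Labels}\label{app:other}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Each group has $R$ points of mass $1/(kR)$, with the clean means $v_1,\dots,v_R$ of Appendix \ref{app:lower}. At each point of group $z$ the adversary adds positives of mass $\theta_z/(kR)$, where $\theta_z\in(0,\alpha)$. A nonempty set of points of group $z$ with clean mean $u$ then has corrupted mean $(u+\theta_z)/(1+\theta_z)$. This is strictly increasing in $\theta_z$, and $u$ takes finitely many values. So we can choose $\theta_1,\dots,\theta_k$ in turn, avoiding finitely many values each time, so that sets from different groups never have the same corrupted mean.

A deterministic predictor that is calibrated on $\Dt$ therefore shares no bin between groups. If it has fewer than $kR$ bins, it gives the same value to two points of some group. Their clean means differ by at least $\gamma$. By \eqref{eq:bayes}, the excess loss is at least $\gamma^2/(2kR)\ge1/(8kR^3)$.
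\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
Let $u=(\frac13,\frac13,\frac13)$. Let $p_1,\dots,p_R$ be equally spaced on the circle of radius $1/4$ about $u$ in the probability simplex, and let $2g$ be their minimum distance. Put $\lambda=\alpha^{-1/k}$, $\eps_0=0$, and $\eps_m=\lambda^m\alpha$ for $1\le m\le k$. Take $\alpha$ small enough that $\lambda\ge\max\{2,1/g\}$.

Number the groups $0,\dots,k-1$. Each has $R$ points, with clean label distributions $p_1,\dots,p_R$. For $m\ge1$, the points of group $m$ have mass $\alpha/(2kR\eps_m)$. The points of group $0$ share the remaining mass equally, so each has mass at least $1/(2R)$. At each point $x$ of group $m$, the adversary adds uniformly random labels of mass $\omega_x\eps_m/(1-\eps_m)\le2\omega_x\eps_m$. The total added mass is at most $\alpha$. The corrupted means of group $m$ are
\[
p_{m,i}=u+(1-\eps_m)(p_i-u),\qquad i\in[R],
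\]
and they are at pairwise distance at least $g$.

Let $\kappa=\min\{1/16,g/2\}$. Suppose that $\hh$ is calibrated on $\Dt$ and that $\Delta\le\kappa g\eps_1/(8kR)$. By Lemma \ref{lem:window}, for each pair $(m,i)$ there is a bin $t$ with
\[
\|t-p_{m,i}\|\le\kappa\eps_{m+1}\qquad\text{and}\qquad\|t-u\|\le(1-\eps_m)/4 .
\]
It follows that
\[
\eps_m\ \le\ 1-4\|t-u\|\ \le\ \eps_m+4\kappa\eps_{m+1}\ <\ \eps_{m+1},
\]
so $t$ determines $m$. Also $\|t-p_i\|\le\kappa+1/(4\lambda)<g$, so $t$ determines $i$. Hence $\hh$ has at least $kR$ bins.

With fewer bins we must therefore have $\Delta>\kappa g\,\alpha^{1-1/k}/(8kR)$. The derivation of \eqref{eq:transfer}, applied to the loss $\frac12\|h-e_Y\|^2$, shows that the excess loss is at least $\Delta/2-\alpha=\Omega(\alpha^{1-1/k})$.
\end{proof}

\end{document}
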